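# Symmetrized Two-timescale Stochastic Approximation with Markovian Noise: the Rate 1/n When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite time bounds for two-timescale stochastic approximation (SA) show that the slow iterate has mean squared error $O(1/n)$, although the fast iterate is much less accurate. We ask how many unknowns this decoupling can tolerate. For a system with $d$ unknowns, the plug-in estimator of one coordinate generally needs $n\gtrsim d^2$ samples, and known general corrections stop short of $n\asymp d$. We show that $n\ge C\tau(d+\log^2 n)$ samples suffice, where $\tau$ is the mixing time. The noise needs only a bounded variance in each direction, and its law is unknown. The estimator runs two-timescale SA on mini-batches and averages over the order of the batches. Each linear functional of its error equals the classical first order term plus a remainder $O(\tau\sqrt{d+\log^2n}/n)$. We prove a matching lower bound for $d\gtrsim\log^2 n$, give a version that runs in almost linear time, and extend the error bound to nonlinear analytic systems. The key step is an exact expression for the variance in terms of a complex Gaussian perturbation of the mean field.

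**Keywords:** stochastic approximation, Markovian noise, GTD learning, proportional regime, U-statistics

## 1. Introduction

Stochastic approximation (Robbins and Monro, 1951) solves equations whose coefficients are observed with noise. In many applications, the quantity of interest is coupled to a large auxiliary vector. Examples are gradient temporal difference (GTD) learning (Sutton et al., 2009) and the estimation of a mean with fitted importance weights. The two-timescale scheme of Borkar (1997) gives the two parts different step sizes. In the linear case it reads

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\tilde b_1(X_{k+1})-\tilde A_{11}(X_{k+1})\theta_k-\tilde A_{12}(X_{k+1})w_k\},\\
w_{k+1}&=w_k+\gamma_k\{\tilde b_2(X_{k+1})-\tilde A_{21}(X_{k+1})\theta_k-\tilde A_{22}(X_{k+1})w_k\},
\end{aligned}\tag{1}
$$

where $\theta_k\in\mathbb R^{d_\theta}$, $w_k\in\mathbb R^{d_w}$, and $(X_k)$ is a Markov chain.

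Konda and Tsitsiklis (2004) found the asymptotic covariance of (1) under martingale noise. Kaledin, Moulines, Naumov, Tadic and Wai (2020) proved the finite time bound $\mathbb E\|\theta_n-\theta^\star\|^2=O(1/n)$ under martingale noise and under bounded Markovian noise. Thus the larger error of $w_n$ does not reach $\theta_n$. Their constants and step size conditions depend polynomially on the dimensions, so this conclusion needs $n$ to be much larger than $d=d_\theta+d_w$.

We study the regime in which $n$ is a constant multiple of $d$. There the full solution cannot be estimated consistently, because its squared error is of order $d/n$. The question is whether a single coordinate, such as the value of a policy, can still be estimated with squared error $O(1/n)$. Solving the empirical equations does not achieve this, since the bias of a coordinate can be of order $d/n$ (Portnoy, 1988; Lin et al., 2024). We show that the answer is yes, without sparsity, Gaussianity or knowledge of the noise covariance.

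**Contributions.**

- *The rate $1/n$ in the proportional regime.* Averaging a mini-batch version of (1) over the order of the batches gives the parametric rate for every linear functional once $n\ge C\tau(d+\log^2n)$. If $\tau(d+\log^2 n)=o(n)$, the first order term is the same as in fixed dimension. The Markovian noise needs only two moments (Theorem 1).
- *Almost linear time.* A version that works in epochs keeps the parametric rate with $O(n^{1+\alpha})$ sample evaluations, for any fixed $\alpha>0$. Only the constant in the sample size condition changes (Theorem 2).
- *Nonlinear systems.* The same error bound holds for identifiable analytic estimating equations (Theorem 3). In particular, a mean with outcomes missing under a logistic model can be estimated at rate $n^{-1/2}$ from $Cd$ samples, for an unknown sub-Gaussian design.
- *Tightness.* For $d\gtrsim\log^2n$, no estimator has a remainder of smaller order. The parametric rate is impossible when $\tau d/n\to\infty$ (Theorem 8).

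Section 2 presents the scheme and the upper bounds, and Section 3 proves them. Section 4 gives the lower bounds, and Section 5 treats two examples.

**Notations.** Unless another norm is specified, $\|\cdot\|$ is the Euclidean or operator norm. The $L^2$ norm of a scalar random variable is $\|\cdot\|_2$. We write $u^*$ for the conjugate transpose, $\nabla h$ for a Jacobian, and $DF$ for a differential. The positive constants $c,C$ depend only on the number $K$ in the assumptions, and may change from line to line. They never depend on $d$, $n$ or $\tau$.

## 2. Symmetrized Two-timescale SA Scheme

Put $z=(\theta,w)$, and collect the coefficients of (1) into a matrix $\tilde A(x)$ and a vector $\tilde b(x)$. Let $A$ and $b$ be their stationary means. The target is $z^\star=A^{-1}b$. Set $\Delta=A_{11}-A_{12}A_{22}^{-1}A_{21}$. The first assumption is the usual Hurwitz condition, with its constants named.

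**A1.** The matrices $-A_{22}$ and $-\Delta$ are Hurwitz. Let $Q_{22}$ and $Q_\Delta$ solve
$$A_{22}^\top Q_{22}+Q_{22}A_{22}=I,\qquad \Delta^\top Q_\Delta+Q_\Delta\Delta=I.$$
The norms of $Q_{22}$, $Q_\Delta$, $z^\star$ and the blocks $A_{ij}$ are at most $K$, where $K\ge1$.

**A2.** The chain $(X_t)$ is stationary, on a standard Borel space. Its kernel satisfies $\sup_{x,x'}\|\mathsf P^\tau(x,\cdot)-\mathsf P^\tau(x',\cdot)\|_{\rm TV}\le1/4$.

**A3.** The $d\times(d+1)$ matrix $Y(X_1)=[\tilde A(X_1),\tilde b(X_1)]$ has square integrable entries.

The numbers $K$ and $\tau$ are known to the algorithm. Let $G$ be a centered Gaussian matrix whose entries have the same covariances as those of $Y(X_1)$. The noise enters our bounds only through
$$
v=\sup_{\|u\|=\|u'\|=1}\operatorname{Var}\big(u^\top Y(X_1)u'\big),\qquad \omega=\mathbb E\|G\|.
$$
We always have
$$
2v/\pi\le\omega^2\le4v(2d+1).\tag{2}
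$$
The first inequality follows from $\omega\ge\mathbb E|u^\top Gu'|$, and the second from Lemma 10. In GTD learning, $v$ is bounded when the features have bounded fourth moments in every direction.

**The scheme.** Let $g=\tau\lceil2\log_2n\rceil$. Divide $X_1,\dots,X_n$ into $N$ periods of length $\lfloor n/N\rfloor$. Discard the first $g$ samples of each period, and call the rest a *batch*. Let $Y_i=[A^{(i)},b^{(i)}]$ be the average of $Y(X_t)$ over batch $i$. With constant step sizes $\Lambda=\operatorname{diag}(\beta I_{d_\theta},\gamma I_{d_w})$, one step of (1) on this batch is
$$
T_i(z)=z+\Lambda\big(b^{(i)}-A^{(i)}z\big).
$$
Starting from $z^0=0$, we average over all orders:
$$
\hat z=\frac1{N!}\sum_{\sigma}T_{\sigma(N)}\circ\dots\circ T_{\sigma(1)}(z^0).\tag{3}
$$
Since the $T_i$ are affine, $\hat z=z(\{1,\dots,N\})$, where
$$
z(\emptyset)=z^0,\qquad z(S)=\frac1{|S|}\sum_{i\in S}T_i\big(z(S\setminus\{i\})\big).\tag{4}
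$$
Call one computation of $\tilde b(X_t)-\tilde A(X_t)z$ an *evaluation*. Recursion (4) uses at most $n2^{N-1}$ evaluations.

**The benchmark.** Fix a unit vector $\ell\in\mathbb R^d$, and put
$$
\psi(x)=\ell^\top A^{-1}\big(\tilde b(x)-\tilde A(x)z^\star\big),\qquad L_n=\frac1n\sum_{t=1}^n\psi(X_t).
$$
The slow rows of $A^{-1}$ are $\Delta^{-1}[I,-A_{12}A_{22}^{-1}]$, so $\psi$ is the familiar combination of slow and fast noise when $\ell$ selects a slow coordinate. In fixed dimension, $L_n$ is the first order error of the plug-in estimator and of averaged SA. Its variance is the usual efficiency benchmark (Mou et al., 2024). By Lemma 6, $\|L_n\|_2^2\le C\tau v/n$.

We say that an estimator $\hat s$ of $\ell^\top z^\star$ *has remainder $\varepsilon$* if, possibly on an enlarged probability space, there is an event $\Omega$ such that
$$
\mathbb P(\Omega^c)\le2n^{-2},\qquad \big\|\mathbf 1_\Omega(\hat s-\ell^\top z^\star-L_n)\big\|_2\le\varepsilon .
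$$
Clipping the output to $[-K,K]$ then gives a bound with no exceptional event:
$$
\|\operatorname{clip}(\hat s)-\ell^\top z^\star\|_2\le\|L_n\|_2+\varepsilon+3K/n.\tag{5}
$$

**Theorem 1.** *Assume A1–A3. There are step sizes $0<\beta\le\gamma$ and a number $\rho\in(0,1)$, depending only on $K$, such that the following holds. If $N\ge2$ and $n\ge4Ng$, then for every unit vector $\ell$, the estimator $\ell^\top\hat z$ has remainder $\varepsilon_n$, where*
$$
\varepsilon_n^2=C\rho^{2N}+\frac{C\tau v}{n}\Bigg\{\frac{Ng}{n}+\sum_{j=1}^{N-1}\Big(\frac{C\tau(\omega^2+jv)}{n}\Big)^j\Bigg\}.\tag{6}
$$
*In particular, let $v\le K$ and $N=1+\lceil\log n/\log(1/\rho)\rceil$. If $n\ge C\tau(d+\log^2n)$, then*
$$
\varepsilon_n\le C\,\frac{\tau\sqrt{d+\log^2n}}{n}.\tag{7}
$$

**Almost linear time.** With $N\asymp\log n$, the cost of (4) is polynomial in $n$, with an exponent that depends on $K$. To reduce it, divide the trajectory into $J$ epochs of length $\lfloor n/J\rfloor$. In epoch $j$, apply (3) from the previous output $z^{j-1}$, with the same gap $g$, and call the result $z^j$. Return
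$$\bar z=\frac1{J-J_0}\sum_{j=J_0+1}^Jz^j.$$

**Theorem 2.** *Assume A1–A3 and $v\le K$. Let $0<\alpha\le1/2$ and $n\ge C\alpha^{-3}\tau(d+\log^2n)$. For the values of $J,J_0,N$ in Section 3.4, computing $\bar z$ takes at most $\alpha^{-C}n^{1+\alpha}$ evaluations. For every unit vector $\ell$, the estimator $\ell^\top\bar z$ has remainder $C\sqrt{\alpha\tau/n}$.*

**Nonlinear systems.** Now replace $\tilde b(x)-\tilde A(x)z$ by a general field $H(z,x)$, with mean $h(z)=\mathbb EH(z,X_1)$. Let $\mathcal Z\subset\mathbb R^d$ be a known compact convex subset of the centered ball of radius $K$. Let $\mathcal D=\{z\in\mathbb C^d:\operatorname{dist}(z,\mathcal Z)<1/K\}$.

**B1.** The field $H$ is jointly measurable, holomorphic in $z\in\mathcal D$, and real for real $z$. For all $z\in\mathcal D$ and all unit vectors $u\in\mathbb C^d$,
$$
\|h(z)\|\le K,\qquad \mathbb E\big|u^*(H(z,X_1)-h(z))\big|^2\le K.
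$$

**B2.** There is $z^\star\in\mathcal Z$ with $h(z^\star)=0$ and $\|\nabla h(z^\star)^{-1}\|\le K$. Moreover, $\|z-z^\star\|\le K\|h(z)\|$ on $\mathcal Z$.

The benchmark $L_n$ is now defined with $\psi(x)=-\ell^\top\nabla h(z^\star)^{-1}H(z^\star,x)$.

**Theorem 3.** *Assume A2, B1 and B2, and let $n\ge C\tau(d+\log^2n)$. Let $\hat z$ be the estimator (16). For every unit vector $\ell$, the estimator $\ell^\top\hat z$ has remainder $C\tau\sqrt{d+\log^2n}/n$.*

No Hurwitz condition is needed here. The estimator uses a preliminary fit of constant accuracy, which we construct by exhaustive search. Theorem 3 is therefore a statement about sample size, and we make no claim about its running time.

**Convergence rates.** Suppose that $K$ and $\tau$ are fixed, and that $v\le K$ in the linear case.

- If $d\le cn/\tau$, then (5) and (7) give mean squared error $O(1/n)$.
- If $d=o(n)$, then $\sqrt n\,(\ell^\top(\hat z-z^\star)-L_n)\to0$ in probability. Any limit law of $\sqrt nL_n$ passes to the estimator. In the linear case, letting $\alpha\to0$ slowly in Theorem 2 achieves this with $n^{1+o(1)}$ evaluations.
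- In the linear case, suppose only that $d/n$ is bounded, possibly by a large number. Taking $N$ to be a small multiple of $\log n$ makes the sum in (6) at most $\sqrt n$. The error then decays polynomially in $n$, even with fewer samples than unknowns.

**Comparison to related works.** Haque et al. (2024) identified the leading term for (1) under Markovian noise. Mou et al. (2024) proved instance-dependent Euclidean error bounds for one-timescale SA. Neither result gives error $n^{-1/2}$ for a coordinate when $n\asymp d$. For least squares with independent data, Agrawalla et al. (2025) proved a Gaussian approximation for linear functionals of SA when $n\gtrsim d^{1+\delta}$.

For batch estimators, bias corrections reach $n\gtrsim d^{3/2}$ up to logarithms (Chang et al., 2023; Su et al., 2023; Lin et al., 2024). Expansions of higher order go further (Robins et al., 2008; Liu et al., 2017; Koltchinskii and Zhilova, 2021; Zhou et al., 2021). The weakest condition we know for projection parameters under a general design is $d\log^2n=o(n)$ (Chang and Kuchibhotla, 2026). Several of these works allow finite smoothness, whereas Theorem 3 needs analyticity.

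Existing results for $n\asymp d$ use special structure. Examples are the unbiasedness of well-specified least squares, and designs that are Gaussian, have independent components, or have known covariance (Sur and Candès, 2019; Celentano and Wainwright, 2023; Chen et al., 2024). To our knowledge, Theorems 1–3 are the first to reach this regime for general estimating equations with an unknown noise law, even for independent data.

Several of our tools are classical. Unbiased estimation of polynomials by U-statistics is central to the higher order methods above, and Zhou et al. (2021) also work with second moments. Kong and Valiant (2018) used ordered products of samples to estimate a functional of an inverse matrix when $n<d$. The complex Gaussian isometry goes back to Bargmann (1961); Stefanski (1989) used imaginary noise to remove bias in Gaussian models. Recursion (4) is the subset recursion used in color coding (Alon et al., 1995). Our contribution is to bound the variance of a non-Gaussian U-statistic by the size of a polynomial on a complex ball. This removes a factor $k!$ from the term of order $k$, and that factor is what makes the usual bounds grow when $d/n$ is constant.

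## 3. Convergence Analysis

We first prove a variance bound for independent data. We then pass to the Markov chain and apply the bound to each estimator.

### 3.1 A Gaussian comparison for symmetric statistics

Let $E$ be a finite dimensional real vector space. Let $\|\cdot\|$ be any norm on its complexification $E_{\mathbb C}$, with dual norm $\|\cdot\|_*$. For a square integrable random element $\xi$ of $E$, put
$$
v(\xi)=\sup_{\|\lambda\|_*\le1}\mathbb E|\lambda(\xi-\mathbb E\xi)|^2,\qquad\omega(\xi)=\mathbb E\|G_\xi\|,
$$
where $G_\xi$ is centered Gaussian with the covariance of $\xi$.

Let $U:E^N\to\mathbb R$ be symmetric and affine in each argument. Its *diagonal* $P(y)=U(y,\dots,y)$ is a polynomial of degree at most $N$, and extends to $E_{\mathbb C}$.

**Proposition 4.** *Let $Y_1,\dots,Y_N$ be independent, identically distributed and square integrable, with mean $y$ and average $\bar Y$. Write $P(y+\zeta)=\sum_kP_k(\zeta)$, with $P_k$ homogeneous of degree $k$. Let $Z=(\Gamma+\mathrm i\Gamma')/\sqrt2$, where $\Gamma,\Gamma'$ are independent copies of $G_{\bar Y}$. Then $U=U(Y_1,\dots,Y_N)$ has mean $P(y)$, and*
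$$
\mathbb E\big|U-P(y)-DP(y)(\bar Y-y)\big|^2=\sum_{k=2}^N\frac{N^k(N-k)!}{N!}\,\mathbb E|P_k(Z)|^2.\tag{8}
$$

*Proof.* **Step 1: Orthogonal decomposition.** Put $\xi_i=Y_i-y$, and let $B_k$ be the symmetric $k$-linear form with diagonal $P_k$. Expand $U$ in the variables $\xi_i$. By symmetry, all subsets of size $k$ carry the same symmetric $k$-linear form. Evaluating on the diagonal identifies that form, and gives
$$
U=\sum_{k=0}^N\binom Nk^{-1}\sum_{|S|=k}B_k(\xi_i:i\in S).
$$
The terms with $k=0$ and $k=1$ are $P(y)$ and $DP(y)(\bar Y-y)$. Every summand is square integrable by independence. Distinct subsets give orthogonal summands, as we see by integrating over an index that belongs to only one of them. Hence $\mathbb EU=P(y)$, and the left side of (8) equals
$$
\sum_{k=2}^N\binom Nk^{-1}\mathbb E\,B_k(\xi_1,\dots,\xi_k)^2.
$$

**Step 2: Passing to complex Gaussians.** Write the covariance of $\bar Y$ as $\sum_ae_a\otimes e_a$, with $e_a\in E$. Put
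$$S_k=\sum_{a_1,\dots,a_k}B_k(e_{a_1},\dots,e_{a_k})^2.$$
The covariance of $\xi_i$ is $N$ times that of $\bar Y$, so $\mathbb EB_k(\xi_1,\dots,\xi_k)^2=N^kS_k$.

We can write $Z=\sum_ag_ae_a$, where the $g_a$ are independent complex Gaussians with $\mathbb Eg_a^2=0$ and $\mathbb E|g_a|^2=1$. In Wick's formula for $\mathbb E|P_k(Z)|^2$, each factor must therefore be paired with a conjugated factor. There are $k!$ such pairings. Since $B_k$ is symmetric, each contributes $S_k$. Thus
$$
\mathbb E|P_k(Z)|^2=k!\,S_k,\tag{9}
$$
and (8) follows. ∎

**Proposition 5.** *In the setting of Proposition 4, suppose that $|P|\le a$ on the closed ball of radius $r$ about $y$ in $E_{\mathbb C}$. Put $\bar v=v(\bar Y)$ and $\bar\omega=\omega(\bar Y)$. For an absolute constant $C_0$, the quantity (8) is at most*
$$
\frac{a^2\bar v}{r^2}\sum_{j=1}^{N-1}\Big(\frac{C_0(\bar\omega^2+j\bar v)}{r^2}\Big)^j.
$$

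*Proof.* Cauchy's estimate on complex lines gives $|P_k(\zeta)|\le a(\|\zeta\|/r)^k$. For $\|\zeta'\|=1$, the derivative of $s\mapsto P_k(\zeta+s\zeta')$ at zero is $kB_k(\zeta',\zeta,\dots,\zeta)$. Cauchy's estimate on the circle $|s|=\|\zeta\|/k$ therefore gives
$$
\|B_k(\cdot,\zeta,\dots,\zeta)\|_*\le e\,a\,r^{-k}\|\zeta\|^{k-1}.
$$
Let $Z'$ be an independent copy of $Z$. Wick's formula gives $\mathbb E|B_k(Z',Z,\dots,Z)|^2=(k-1)!\,S_k$. Also $\mathbb E|\lambda(Z')|^2=\sum_a|\lambda(e_a)|^2\le\bar v\|\lambda\|_*^2$. Using (9) and conditioning on $Z$, we obtain
$$
\mathbb E|P_k(Z)|^2=k\,\mathbb E|B_k(Z',Z,\dots,Z)|^2\le ke^2a^2r^{-2k}\,\bar v\,\mathbb E\|Z\|^{2k-2}.
$$

As a function of the underlying real standard Gaussians, $\|Z\|$ is $\sqrt{\bar v}$-Lipschitz. Its mean is at most $\sqrt2\,\bar\omega$. Gaussian concentration gives $\mathbb E\|Z\|^{2j}\le(C'(\bar\omega^2+j\bar v))^j$, with $C'$ absolute. Finally,
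$$
\frac{N!}{N^k(N-k)!}=\prod_{i=0}^{k-1}\Big(1-\frac iN\Big)\ge\frac{k!}{k^k}\ge e^{-k}.
$$
Substitute these bounds in (8) with $j=k-1$. The factor $(j+1)e^{j+3}$ is absorbed into $C_0^j$. ∎

Only the covariance of the data was used. In particular, we never need the empirical matrix to be close to its mean in operator norm.

### 3.2 From the Markov chain to independent batches

Suppose that an estimator depends on an initial segment of the chain, possibly empty, and on later batches that are each preceded by a gap of length $g$. Under the *product law*, these pieces are independent and keep their marginal laws. The next lemma is a standard blocking argument (Yu, 1994).

**Lemma 6.** *Assume A2.*

*(i) For real $c_t$ and real square integrable $f$,*
$$\operatorname{Var}\Big(\sum_tc_tf(X_t)\Big)\le8\tau\operatorname{Var}(f(X_1))\sum_tc_t^2.$$

*(ii) Let $L'$ be the average of $\psi(X_t)$ over $m$ fixed times inside the batches. Suppose that, under the product law, some event $\mathcal G$ has probability at least $1-n^{-2}$ and satisfies $\|\mathbf 1_{\mathcal G}(\hat s-\ell^\top z^\star-L')\|_2\le\varepsilon$. Then $\hat s$ has remainder*
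$$\varepsilon+\big\{8\tau\operatorname{Var}(\psi(X_1))(1/m-1/n)\big\}^{1/2}.$$

*Proof.* By A2, $\mathsf P^t(x,\cdot)$ is within $4^{-\lfloor t/\tau\rfloor}$ of the stationary law in total variation, uniformly in $x$. The covariance inequality of Ibragimov (1962) bounds a correlation by twice the square root of this distance. The sum of $2\cdot2^{-\lfloor|t|/\tau\rfloor}$ over $t\in\mathbb Z$ is at most $8\tau$, which proves (i).

Given everything before a gap, the law of the next batch is within $4^{-g/\tau}\le n^{-4}$ of its marginal law. There are at most $n$ batches. Hence the pieces can be coupled with a sample from the product law so that they agree with probability at least $1-n^{-3}$. Let $\Omega$ be the event that they agree and $\mathcal G$ holds. The squared coefficients of $L_n-L'$ sum to $1/m-1/n$, so (ii) follows from (i). ∎

**Proposition 7.** *Assume A2. Let $Y(X_1)$ be a square integrable element of $E$, with mean $y$. Put $v_Y=v(Y(X_1))$ and $\omega_Y=\omega(Y(X_1))$. Let $Y_1,\dots,Y_N$ be the averages of $Y$ over independent stationary batches of length $m/N$. Let $F$ be holomorphic near the closed ball of radius $r$ about $y$. Suppose that $|P|\le a$ and $|P-F|\le\delta$ on that ball. Then $|\mathbb EU-F(y)|\le\delta$, and*
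$$
\mathbb E\big|U-\mathbb EU-DF(y)(\bar Y-y)\big|^2\le\frac{8\tau v_Y}{mr^2}\Bigg\{\delta^2+a^2\sum_{j=1}^{N-1}\Big(\frac{8C_0\tau(\omega_Y^2+jv_Y)}{mr^2}\Big)^j\Bigg\}.\tag{10}
$$

*Proof.* The first claim follows from $\mathbb EU=P(y)$. Lemma 6(i), applied to all real linear functionals, gives $\operatorname{Cov}(\bar Y)\preceq(8\tau/m)\operatorname{Cov}(Y(X_1))$. Thus $\bar v\le8\tau v_Y/m$. A centered Gaussian with the larger covariance is the sum of $G_{\bar Y}$ and an independent centered Gaussian. Jensen's inequality then gives $\bar\omega^2\le8\tau\omega_Y^2/m$.

By Cauchy's estimate, $\|DP(y)-DF(y)\|_*\le\delta/r$. Hence $(DP(y)-DF(y))(\bar Y-y)$ has second moment at most $\delta^2\bar v/r^2$. It is orthogonal to the terms of order two and higher, which are bounded by Proposition 5. ∎

### 3.3 Proof of Theorem 1

**Step 1: The mean field on a complex ball.** Let $E$ be the space of $d\times(d+1)$ matrices, with the operator norm, and let $y=[A,b]$. We allow a general starting point $z^0$, as needed for Theorem 2.

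Each composition in (3) uses each batch once. Therefore $U=\ell^\top\hat z$ is affine in each $Y_i$, and it is symmetric by construction. Its diagonal $P([A',b'])$ is obtained by applying $\ell^\top$ to the $N$-th iterate of $z\mapsto z+\Lambda(b'-A'z)$.

Take $\Lambda$, $\rho_0$ and $\|\cdot\|_V$ from Lemma 9, and put $\rho=(1+\rho_0)/2$. There is $r>0$, depending only on $K$, such that $\|I-\Lambda A'\|_V\le\rho$ for every complex $[A',b']$ within distance $r$ of $y$. On this ball, $A'^{-1}=\sum_{j\ge0}(I-\Lambda A')^j\Lambda$ has norm at most $C$. With $F([A',b'])=\ell^\top A'^{-1}b'$, we have
$$
P-F=\ell^\top(I-\Lambda A')^N(z^0-A'^{-1}b').
$$
Thus Proposition 7 applies with
$$
a=C(1+\|z^0\|),\qquad\delta=C\rho^N(1+\|z^0\|).\tag{11}
$$

**Step 2: Bounding the remainder.** The dual unit ball is the convex hull of the functionals $M\mapsto u^*Mu'$, for complex unit vectors $u,u'$. Separating real and imaginary parts gives $v_Y\le4v$. Also $\omega_Y=\omega$. Differentiating $F$ gives $DF(y)(Y(x)-y)=\psi(x)$, and $\operatorname{Var}(\psi(X_1))\le Cv$.

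The number $m$ of retained samples satisfies $n-m\le N(g+1)\le2Ng\le n/2$. Apply (10) with $z^0=0$, and then Lemma 6(ii). This gives (6), apart from an extra term $C\rho^{2N}\tau v/n$. That term is at most $C\rho^{4N}+C(\tau v/n)^2$, so it is absorbed by the first term of (6) and the summand $j=1$.

**Step 3: Summing the series.** Under the last assumptions of the theorem, $\rho^N\le1/n$ and $Ng\le C\tau\log^2n$. If the constant in the sample size condition is large enough, then $n\ge4Ng$. By (2), every base in the sum in (6) is then at most $1/2$. The sum is at most
$$
\sum_{j\ge1}2^{1-j}\,\frac{C\tau(\omega^2+jv)}n\le\frac{C\tau d}{n}.
$$
This proves (7). ∎

### 3.4 Proof of Theorem 2

**Step 1: Parameters.** Set
$$
N=\lceil\alpha\log_2n+C_1\log_2(1/\alpha)\rceil,\qquad J_0=\lceil C_2/\alpha\rceil,\qquad J=\lceil J_0/\alpha\rceil,
$$
and put $M=(I-\Lambda A)^N$. Choose $C_1$ and $C_2$, depending only on $K$, so that
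$$N\ge2,\qquad \rho^N\le\alpha,\qquad \|M\|\le\alpha,\qquad \rho^{NJ_0}\le1/n.$$
The number of evaluations is at most $n2^{N-1}\le\alpha^{-C_1}n^{1+\alpha}$.

We have $J\le C\alpha^{-2}$ and $N\le C\log n$. Let $n_1=\lfloor n/J\rfloor$. By the sample size condition, each of $\tau(d+N)/n_1$, $Ng/n_1$ and $J/n$ is at most $c_1\alpha$. Here $c_1$ can be made as small as we need by enlarging the constant in that condition.

**Step 2: One epoch.** Work under the product law, and put $e_j=z^j-z^\star$. Since $\mathbb EU=P(y)$,
$$e_j=Me_{j-1}+\zeta_j,$$
where $(\zeta_j)$ is a martingale difference sequence. Let $L^{(j)}$ be the average of $\psi$ over the batches of epoch $j$. Apply (10) and (11) conditionally on the earlier epochs, and sum the series as above. We obtain $\ell^\top\zeta_j=L^{(j)}+r_j$, where $(r_j)$ is a martingale difference sequence and
$$
\mathbb Er_j^2\le C\alpha\frac{\tau}{n_1}\big(1+\mathbb E\|e_{j-1}\|^2\big),\qquad
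\mathbb E(\ell^\top\zeta_j)^2\le C\frac{\tau}{n_1}\big(1+\mathbb E\|e_{j-1}\|^2\big).\tag{12}
$$
These bounds hold for every unit vector $\ell$. Summing the second over an orthonormal basis gives
$$
\mathbb E\|e_j\|^2\le\alpha^2\,\mathbb E\|e_{j-1}\|^2+C\frac{\tau d}{n_1}\big(1+\mathbb E\|e_{j-1}\|^2\big)\le\tfrac12\mathbb E\|e_{j-1}\|^2+1.
$$
Hence $\sup_j\mathbb E\|e_j\|^2\le C$.

**Step 3: Averaging the epochs.** Solving the recursion gives
$$
\sum_{j=J_0+1}^J\big(\ell^\top e_j-L^{(j)}\big)=\sum_{j=J_0+1}^J\ell^\top M^je_0+\sum_{j=J_0+1}^Jr_j+\sum_{i=1}^J\ell_i^\top\zeta_i,
$$
where $\ell_i=\sum_{\max(i,J_0)<j\le J}(M^{j-i})^\top\ell$ is deterministic and has norm at most $2\alpha$. The first sum on the right is at most $CJ/n$ in absolute value. By (12) and orthogonality, the other two have second moments at most $C\alpha J\tau/n_1$.

Divide by $J-J_0\ge J/2$. We get $\|\ell^\top(\bar z-z^\star)-L'\|_2^2\le C\alpha\tau/n$, where $L'$ averages $\psi$ over $m\ge(1-\alpha)^3n$ samples. Since $1/m-1/n\le C\alpha/n$, Lemma 6(ii) completes the proof. ∎

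### 3.5 Proof of Theorem 3

A composition of nonlinear updates is not affine in each batch. We therefore symmetrize the power series of the fixed point instead.

By B1, Cauchy's formula and Fubini's theorem, $h$ is holomorphic and its derivatives commute with expectation. Within distance $1/(2K)$ of $\mathcal Z$, the first two derivatives of $h$ have operator norm at most $C$.

**Step 1: A fixed point problem.** Let $0<R\le1/(8K)$ be a small constant, to be chosen below. Apply Lemma 11 with $\eta=R^2$ to an initial segment of the chain. On an event $\mathcal G$ of probability at least $1-n^{-2}$, it gives $z_0\in\mathcal Z$ and a real matrix $\hat J$ with
$$\|z_0-z^\star\|+\|\hat J-\nabla h(z_0)\|\le CR^2.$$
For small $R$, this implies $\|\hat J^{-1}\|\le2K$. If the preliminary fit does not return an invertible matrix, the estimator outputs zero.

Work under the product law, and condition on an initial segment in $\mathcal G$. For $\zeta\in\mathbb C^d$ with $\|\zeta\|\le4$, define
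$$
\Psi(\zeta,x)=\zeta-R^{-1}\hat J^{-1}H(z_0+R\zeta,x),\qquad\bar\Psi(\zeta)=\mathbb E\Psi(\zeta,X_1).
$$
Taylor's formula gives $\|h(z_0+R\zeta)-R\hat J\zeta\|\le CR^2$. The point $\zeta^\star=(z^\star-z_0)/R$ is a fixed point of $\bar\Psi$. We now fix $R$, depending only on $K$, so that
$$
\sup_{\|\zeta\|\le4}\|\bar\Psi(\zeta)\|\le1/32,\qquad\|\zeta^\star\|\le1/2.\tag{13}
$$
The initial segment then has length at most $C\tau(d+\log n)$.

**Step 2: The size of the noise.** Let $N=1+\lceil\log_2n\rceil$. Let $E$ be the space of real polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $N$. On $E_{\mathbb C}$, use the norm
$$\|T\|=\sup\{\|T(\zeta)\|:\zeta\in\mathbb C^d,\ \|\zeta\|\le1\}.$$
Let $Y(x)\in E$ be the Taylor polynomial of $\Psi(\cdot,x)$ at zero, and let $y=\mathbb EY(X_1)$.

By (13) and Cauchy's estimate, the homogeneous part of degree $j$ of $\bar\Psi$ has norm at most $(\|\zeta\|/4)^j/32$. Therefore
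$$
\|y\|\le1/16,\qquad\sup_{\|\zeta\|\le1}\|y(\zeta)-\bar\Psi(\zeta)\|\le4^{-N}.\tag{14}
$$
Let $\|u\|\le1$. By B1, Cauchy's formula and Minkowski's inequality, the homogeneous part of degree $j$ of $u^*(\Psi-\bar\Psi)(\zeta)$ has $L^2$ norm at most $C(\|\zeta\|/4)^j$. Put $\xi=Y(X_1)-y$. Then $\|u^*\xi(\zeta)\|_2\le C$ for $\|\zeta\|\le2$. Applying Cauchy's formula once more, and summing the tail of the series, gives
$$
\begin{aligned}
\|u^*\xi(\zeta)-u'^*\xi(\zeta')\|_2&\le C(\|u-u'\|+\|\zeta-\zeta'\|),\\
\|u^*\xi(\zeta)-u^*(\Psi-\bar\Psi)(\zeta)\|_2&\le C4^{-N}
\end{aligned}\tag{15}
$$
for $u,u',\zeta,\zeta'$ in the complex unit ball.

The dual unit ball is the convex hull of the functionals $T\mapsto u^*T(\zeta)$, so $v_Y\le C$. The first bound in (15) depends only on the covariance, so it also holds for $G_\xi$. The process $\operatorname{Re}u^*G_\xi(\zeta)$ has $4d$ real parameters. Lemma 10 therefore gives $\omega_Y\le C\sqrt d$, although $E$ has a much larger dimension.

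**Step 3: The estimator.** Let $T\in E_{\mathbb C}$ with $\|T\|<1/4$. Cauchy's estimate gives $\|\nabla T\|\le1/2$ on the closed ball of radius $1/2$, and $T$ maps that ball into itself. Hence $T$ has a unique fixed point $\Phi(T)$ there.

The iterates of $T$ from zero are polynomials in $T$, and they converge uniformly to $\Phi(T)$. Thus $\Phi$ is holomorphic on $\{\|T\|<1/4\}$. It is bounded by $1/4$, real on $E$, and vanishes at zero. Its homogeneous expansion $\Phi=\sum_{k\ge1}\Phi_k$ satisfies $\|\Phi_k(T)\|\le(4\|T\|)^k/4$.

Let $\check\Phi_k$ be the symmetric $k$-linear map with diagonal $\Phi_k$. Divide the rest of the trajectory into $N$ batches as in Section 2, and let $Y_i$ be the batch averages of $Y$. Define
$$
\hat z=z_0+R\sum_{k=1}^N\binom Nk^{-1}\sum_{|S|=k}\check\Phi_k(Y_i:i\in S).\tag{16}
$$
The statistic $U=\ell^\top\hat z$ is symmetric and affine in each batch average. Its diagonal is $P=\ell^\top(z_0+R\sum_{k\le N}\Phi_k)$. Put $F=\ell^\top(z_0+R\Phi)$.

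On the ball of radius $r=1/16$ about $y$, we have $\|T\|\le1/8$. Hence $|P|\le K+1$ and $|P-F|\le2^{-N}$ there. At most $C\tau(d+\log^2n)$ samples lie outside the batches. Proposition 7, summed as in Step 3 of Section 3.3, gives
$$
\big\|U-F(y)-DF(y)(\bar Y-y)\big\|_2\le C\tau\sqrt d/n.\tag{17}
$$

**Step 4: Identifying the target and the linear term.** Put $\zeta_y=\Phi(y)$. By (13), (14) and the contraction property, $\|\zeta_y-\zeta^\star\|\le2\cdot4^{-N}$. Hence $|F(y)-\ell^\top z^\star|\le C4^{-N}$.

Implicit differentiation and the definition of $\Psi$ give
$$
\begin{aligned}
DF(y)\xi&=R\,\ell^\top\big(I-\nabla y(\zeta_y)\big)^{-1}\xi(\zeta_y),\\
\psi(X_1)&=R\,\ell^\top\big(I-\nabla\bar\Psi(\zeta^\star)\big)^{-1}(\Psi-\bar\Psi)(\zeta^\star).
\end{aligned}
$$
Both inverses have norm at most $2$. By (13), (14) and Cauchy's estimate, they differ by at most $C4^{-N}$. Together with (15), this gives $\|DF(y)\xi-\psi(X_1)\|_2\le C4^{-N}$.

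We may therefore replace $F(y)$ by $\ell^\top z^\star$ in (17), and the linear term by the average $L'$ of $\psi$ over the batches. The resulting bound is uniform over initial segments in $\mathcal G$. Since $\operatorname{Var}(\psi(X_1))\le C$ and $1/m-1/n\le C\tau(d+\log^2n)/n^2$, Lemma 6(ii) completes the proof. ∎

## 4. Tightness of the Error Bounds

Fix $d_w$ and $\tau$. Let $\mathcal C$ be the class of linear problems with $d_\theta=1$ that satisfy A1–A3 with $K=2$ and $v\le1$. Let $\ell$ select the slow coordinate.

**Theorem 8.** *Let $n\ge\tau$, and let $k$ be an integer with $1\le k\le d_w/2$. Every estimator based on $X_1,\dots,X_n$ satisfies*
$$
\sup_{\mathcal C}\mathbb E(\hat\theta-\theta^\star)^2\ge\frac1{64}\min\Big\{4^{-k},\ \frac\tau n\Big(\frac{\tau d_w}{96kn}\Big)^k\Big\}.\tag{18}
$$
*If $d_w$ and $n/\tau$ exceed an absolute constant, then also*
$$
\sup_{\mathcal C}\big\{\|\hat\theta-\theta^\star\|_2-\|L_n\|_2\big\}\ge c\min\{1,\ \tau\sqrt{d_w}/n\}.\tag{19}
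$$

Bound (19) matches (5) and (7) when $d\gtrsim\log^2n$. In that range, a remainder $o(\sqrt{\tau/n})$ is uniformly attainable if and only if $\tau d=o(n)$. Bound (18) shows that each fixed power in (6) reflects a real obstruction. For a large fixed ratio $\tau d/n$, choosing $k$ proportional to this ratio shows that $n/\tau$ times the risk is eventually at least exponential in it. Verzelen and Gassiat (2018) proved a related impossibility result for regression with an unknown covariance.

We use the information percolation bound of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). For Gaussian observations, it reads as follows.

> Give the vertices of a finite graph independent uniform signs $s_i$. On each edge $e=\{i,j\}$, observe $O_e=\sqrt{\lambda_e}\,s_is_j+g_e$, with independent standard Gaussian $g_e$. Put $p_e=\mathbb E[\mathbb E(s_is_j\mid O_e)^2]$. For any two vertices $o,o'$, the quantity $\mathbb E[\mathbb E(s_os_{o'}\mid O)^2]$ is at most the probability that $o$ and $o'$ are connected when the edges are kept independently with probabilities $p_e$.

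Here $p_e=\mathbb E\tanh^2(\lambda_e+\sqrt{\lambda_e}\,g_e)\le\min\{1,\lambda_e+\lambda_e^2\}\le2\lambda_e$.

*Proof of Theorem 8.* **Step 1: The systems.** Let $q=\lfloor d_w/k\rfloor\ge2$. Take $k$ layers of $q$ vertices, and join all pairs in consecutive layers. Join a vertex $o$ to the first layer, and a vertex $o'$ to the last. Assign independent uniform signs. Let $x_j$ be the vector of signs in layer $j$, divided by $\sqrt q$.

For $0<a\le1/2$, consider the equations
$$
\theta=a\,s_o\,x_1^\top w^{(1)},\qquad w^{(j)}=a\,x_jx_{j+1}^\top w^{(j+1)}\quad(j<k),\qquad w^{(k)}=a\,s_{o'}x_k.
$$
Each remaining coordinate of $w$ has the equation $w_i=0$. The solution has $\theta^\star=a^{k+1}s_os_{o'}$ and $\|z^\star\|\le1$. Also $A_{21}=0$, $\Delta=1$ and $\|A_{22}-I\|\le1/2$, so $\|Q_{22}\|\le1$. Thus A1 holds with $K=2$.

Each edge corresponds to one entry of $[A,b]$. A *draw* is the array $[A,b]$ with independent standard Gaussian noise added to these entries. Then $v\le1$.

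The chain starts from a draw. At each step, it takes a new draw with probability $\min\{1,2/\tau\}$, and otherwise stays where it is. This chain satisfies A2. The expected number of draws is at most $3n/\tau$. With probability at least $1/2$, there are therefore at most $m=\lfloor6n/\tau\rfloor$ draws. The times of the draws are independent of their values and of the signs. Hence the Bayes risk is at least half the Bayes risk with $m$ independent draws.

**Step 2: Counting paths.** The average of $m$ independent draws is sufficient for the signs. Put $\chi=2ma^2$. Edges at $o$ or $o'$ have $p_e\le\chi/q$, and all other edges have $p_e\le\chi/q^2$.

A self-avoiding path from $o$ to $o'$ has $l\ge k$ interior vertices, and there are at most $q(2q)^{l-1}$ such paths. If $2\chi/q\le1/2$, the connection probability is at most
$$
\sum_{l\ge k}q(2q)^{l-1}\Big(\frac\chi q\Big)^2\Big(\frac\chi{q^2}\Big)^{l-1}\le\chi\Big(\frac{2\chi}q\Big)^k.
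$$
Choose
$$a^2=\min\Big\{\frac14,\ \frac{(q/2)^{k/(k+1)}}{4m}\Big\}.$$
Then $2\chi/q\le1/2$, and the connection probability is at most $2^{-k-1}\le1/4$. The Bayes risk for the chain is therefore at least $\frac38a^{2k+2}$. Using $q\ge d_w/(2k)$ and $m\le6n/\tau$ gives (18).

**Step 3: The excess error.** Take $k=1$. Some system in the family has $\|\hat\theta-\theta^\star\|_2\ge a^2/2$. Every system in the family has
$$\operatorname{Var}(\psi(X_1))=\|w^\star\|^2+\|A_{12}\|^2=2a^2,$$
so $\|L_n\|_2\le4a\sqrt{\tau/n}$ by Lemma 6(i). Also $a^2\ge\min\{1/4,\tau\sqrt{d_w}/(34n)\}$. This exceeds $256\tau/n$ when $d_w$ and $n/\tau$ are large. Then $\|L_n\|_2\le a^2/4$, and (19) follows. ∎

## 5. Examples, Conclusions

In this section, "bounded" means bounded by a constant independent of the dimension.

**Off-policy evaluation with GTD.** Let $\phi,\phi'$ be the features of two consecutive states, $\varrho$ the importance ratio, and $\nu$ the discount factor. Put $M=\mathbb E[\varrho\,\phi(\phi-\nu\phi')^\top]$. GTD is the case of (1) with
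$$
A_{11}=0,\qquad A_{12}=-M^\top,\qquad A_{21}=M,\qquad A_{22}=I,\qquad\Delta=M^\top M.
$$
Suppose that the transitions satisfy A2. Suppose also that the rewards, the ratios, $\|M^{-1}\|$ and $\sup_{\|u\|=1}\mathbb E(u^\top\phi)^4$ are bounded. The Cauchy–Schwarz inequality shows that $\|A\|$, $\|b\|$ and $v$ are bounded, so A1 holds with bounded $K$. Theorems 1 and 2 then estimate any unit linear functional of the TD solution with mean squared error $O(\tau/n)$, from $n\gtrsim\tau(d+\log^2n)$ transitions. Each evaluation costs $O(d)$ operations.

**A mean with missing outcomes.** We observe independent copies of $(\phi,D,DO)$, where $O$ is an outcome and $D\in\{0,1\}$ satisfies
$$\mathbb P(D=1\mid\phi,O)=\big(1+e^{-\phi^\top w^\star}\big)^{-1}.$$
The target is $\theta^\star=\mathbb EO$. Suppose that $\|w^\star\|$, $\mathbb EO^4$, $\|(\mathbb E\phi\phi^\top)^{-1}\|$ and the sub-Gaussian norm of $\phi$ are bounded. Let $\mathcal Z$ be a ball of bounded radius that contains the solution. Use the calibration equations
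$$
H\big((\theta,w),x\big)=\Big(DO\big(1+e^{-\phi^\top w}\big)-\theta,\ \ \phi\big\{D\big(1+e^{-\phi^\top w}\big)-1\big\}\Big).
$$
This field is entire, and $|e^{-\phi^\top w}|=e^{-\phi^\top\operatorname{Re}w}$. Hölder's inequality gives B1. For a unit vector $u$ and bounded real $w$, the Cauchy–Schwarz inequality gives
$$
\mathbb E\big[(u^\top\phi)^2De^{-\phi^\top w}\big]\ge\frac{\{\mathbb E(u^\top\phi)^2\}^2}{\mathbb E\big[(u^\top\phi)^2(1+e^{-\phi^\top w^\star})e^{\phi^\top w}\big]}\ge c.
$$
Thus the negative of the fast mean field is strongly monotone. The slow mean field is a Lipschitz function of $w$, minus $\theta$. These two facts give B2.

Theorem 3 therefore estimates $\mathbb EO$ with mean squared error $O(1/n)$ when $n\ge Cd$. It needs no model for the outcome and no knowledge of the law of $\phi$. By comparison, the corrected weighting estimators of Su et al. (2023) and Lin et al. (2024) need $n\gtrsim d^{3/2}$.

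**Conclusions.** The slow variable can be estimated at the parametric rate even when the fast variable is too large to be estimated consistently. For noise with bounded directional variance, the sample size at which this becomes possible is of order $\tau d$, provided $d\gtrsim\log^2n$. We have not identified the sharp constant in this threshold, or the limit law when $d/n$ has a positive limit. In the nonlinear case, it remains open to find a fast algorithm, and to cover fields with poles, such as the logistic likelihood score with unbounded covariates.

## Appendix A. Auxiliary Lemmas

**Lemma 9.** *Under A1, there are $0<\beta\le\gamma$ and $\rho_0\in(0,1)$, depending only on $K$, and a Hilbert norm on $\mathbb C^d$, such that*
$$c\|z\|\le\|z\|_V\le C\|z\|,\qquad\|I-\Lambda A\|_V\le\rho_0.$$

*Proof.* The Lyapunov equation gives $\|x\|^2=2x^\top Q_{22}A_{22}x\le2K\|x\|\|A_{22}x\|$. Hence $\|A_{22}^{-1}\|\le2K$, so $\Delta$ and $W=A_{22}^{-1}A_{21}$ have norm at most $C$. Testing the Lyapunov equations on eigenvectors of their solutions gives $Q_{22}\succeq I/(2\|A_{22}\|)$ and $Q_\Delta\succeq I/(2\|\Delta\|)$.

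For real $z=(\theta,w)$, put $u=w+W\theta$ and $\|z\|_V^2=\theta^\top Q_\Delta\theta+u^\top Q_{22}u$. This norm has the stated equivalence. Let $\kappa=\beta/\gamma\le1$. The map $I-\Lambda A$ sends $(\theta,u)$ to
$$
\big(\theta-\gamma\kappa(\Delta\theta+A_{12}u),\ \ u-\gamma A_{22}u-\gamma\kappa W(\Delta\theta+A_{12}u)\big).
$$
It therefore changes $\|z\|_V^2$ by at most
$$
-\gamma(\kappa\|\theta\|^2+\|u\|^2)+C\gamma\kappa(\|\theta\|\|u\|+\|u\|^2)+C\gamma^2(\kappa^2\|\theta\|^2+\|u\|^2).
$$
This is at most $-\gamma(1-C\sqrt\kappa-C\gamma)(\kappa\|\theta\|^2+\|u\|^2)$. Choose $\kappa$ and $\gamma$ small, depending only on $K$. The resulting contraction bound also holds for the Hermitian extension of the norm, because $I-\Lambda A$ is real. ∎

**Lemma 10.** *Let $(G_s)$ be a continuous centered Gaussian process indexed by a subset of the unit ball of $\mathbb R^p$. If $\|G_s-G_{s'}\|_2\le a\|s-s'\|$, then $\mathbb E\sup_sG_s\le a\sqrt p$.*

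*Proof.* Apply the Sudakov–Fernique inequality (Vershynin, 2018, Chapter 7) with the comparison process $a\langle g,s\rangle$, where $g$ is standard Gaussian in $\mathbb R^p$. ∎

To obtain the upper bound in (2), take $s=(u,u')/\sqrt2$, $G_s=u^\top Gu'$ and $a=2\sqrt v$.

**Lemma 11.** *Assume A2, B1 and B2, and fix $\eta\in(0,1)$. From $C_\eta\tau(d+\log n)$ samples, one can construct $z_0\in\mathcal Z$ and a real matrix $\hat J$ such that, with probability at least $1-n^{-2}$,*
$$
\|z_0-z^\star\|+\|\hat J-\nabla h(z_0)\|\le C\eta.
$$
*Here $C_\eta$ depends on $K$ and $\eta$, while $C$ depends only on $K$.*

*Proof.* We use medians of means over finite nets. Let $\mathcal N$ be an $\eta$-net of $\mathcal Z$ with at most $(3K/\eta)^d$ points. Let $\mathcal U$ be a $1/4$-net of the unit sphere with at most $9^d$ points. Consider the functions
$$u^\top H(z,\cdot)\quad\text{and}\quad u^\top\nabla H(z,\cdot)u',\qquad z\in\mathcal N,\quad u,u'\in\mathcal U.$$
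There are at most $e^{C_\eta d}$ of them. By B1, Cauchy's formula and Minkowski's inequality, each has variance at most some $C_3=C_3(K)$.

Use an odd number $M$ of blocks of length $\lceil128\tau C_3/\eta^2\rceil$, each preceded by a gap of length $2\tau$. Fix one of the functions. By Lemma 6(i) and Chebyshev's inequality, a stationary block average misses its mean by more than $\eta$ with probability at most $1/16$. Given the earlier blocks, this probability is at most $1/8$, by A2. The median of the $M$ averages therefore misses by more than $\eta$ with probability at most $2^M8^{-M/2}=2^{-M/2}$. For $M$ a large multiple of $d+\log n$, all the medians are accurate with probability at least $1-n^{-2}$. We work on that event.

Denote the medians by $\hat m(z,u)$ and $\hat m(z,u,u')$. Let $z_0$ minimize $\max_u|\hat m(z,u)|$ over $\mathcal N$. Comparison with a net point within distance $\eta$ of $z^\star$ gives $\|h(z_0)\|\le C\eta$. By B2, $\|z_0-z^\star\|\le C\eta$.

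Let $\hat J$ be the matrix of least Frobenius norm with $|u^\top\hat Ju'-\hat m(z_0,u,u')|\le\eta$ for all $u,u'\in\mathcal U$. These constraints are feasible, because $\nabla h(z_0)$ satisfies them. The operator norm is at most twice the maximum of the bilinear form over $\mathcal U\times\mathcal U$. Hence $\|\hat J-\nabla h(z_0)\|\le4\eta$. ∎
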